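# Generalization error bounds for deep models: a short self-contained proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sonoda, Hashimoto, Ishikawa and Ikeda on the statistical cost of depth has three parts: an excess-risk bound for bounded Lipschitz losses, an entropy upper bound under a sub-Gaussian increment assumption, and a packing lower bound when bounded outputs keep hidden maps apart. We prove all three from first principles, under the hypotheses of Sonoda's formal blueprint and with constants at least as good. The main simplification is in the third part, which rests on Talagrand's Bernoulli–Sudakov minoration. We prove that minoration by estimating one finite sum from both sides, using Taylor's formula and the inequalities of Jensen and Markov. The argument gives the value $1/10$ for the universal constant.

## 1 Introduction

This note reproves Theorem 1 of Sonoda, Hashimoto, Ishikawa and Ikeda [2], in the precise form given by Theorems 98, 102 and 118 of the blueprint [1]. The theorem concerns the class $\mathcal H_k=H\circ B(k,F)$ of networks that apply at most $k$ maps from $F$ to a point of a metric space and then a readout from $H$. It makes three assertions.

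1. For a bounded Lipschitz loss and a sup-norm separable, pointwise bounded class of measurable predictors, the empirical Rademacher complexity $\hat{\mathfrak R}_S(\mathcal H_k)$ controls the estimation error (Theorem 10).
2. Under a sub-Gaussian increment assumption, this complexity is at most that of $H$ plus a multiple of the entropy integral of $B(k,F)$ (Theorem 11).
3. If readouts bounded on the sample keep the hidden maps apart there, packing numbers of $B(k,F)$ bound the complexity from below (Theorem 14).

**What is simplified.** The blueprint takes contraction, deviation bounds, Dudley's inequality and the Bernoulli–Sudakov minoration from an external library. Here each is proved where it is needed, and no proof depends on a reference.

The minoration, due to Talagrand [3], is the hard one. Its standard proof [4, Section 6.4] starts from the Gaussian Sudakov inequality, transfers it to signs by truncation, and iterates over scales. Liu and Zadik [5, Theorem 2.2] recently proved a stronger lower bound by another method. They use a Cauchy channel, an integral over noise levels, a leave-one-out estimator and an information–estimation inequality.

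Our proof stays on $\{\pm1\}^n$ and works at one scale. Each vector $t$ in a separated set defines a law $p_t$ of independent biased signs, and we consider
$$W=\sum_{\omega\in\{\pm1\}^n}\max_t p_t(\omega).$$
If the set has small Rademacher complexity, then $W$ is small. Small complexity also lets maximum likelihood recover $t$ from one draw of $p_t$, so $W$ is nearly the number of vectors. Hence there are few vectors. Both estimates come from one convexity fact (Theorem 8), which also gives the concentration needed in part 1.

**Earlier work.** The sum $W$ is Shtarkov's [6]. Its Gaussian counterpart is the Wills functional, as shown by Mourtada [7]. That functional was bounded above through the Gaussian width by McMullen [8] and Vitale [9], and is related to metric entropy in [7, 10]. Our upper estimate for $W$ is the logistic-loss case of a known principle: linearizing a convex loss bounds transductive regret by Rademacher complexity [11, 12]. Our lower estimate is the usual basic inequality for maximum likelihood. Proving lower bounds for processes through an estimation problem is the approach of Pathak and Zhivotovskiy [13], Zadik [14], and [5].

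The contribution here is to combine the two estimates on the discrete cube into a proof of Talagrand's minoration. We do not know an earlier occurrence of this argument. For parts 1 and 2 we claim no new idea. They are condensed versions of symmetrization and bounded differences [15, 16], the one-sided contraction argument of Meir and Zhang [17], and Dudley's chaining [18]. Theorem 8 is also classical; its product identity underlies Azuma's inequality [19].

Numbers in parentheses in the section titles refer to the statements of [1] being reproved.

## 2 Setting

Throughout, $n\ge1$, all classes are nonempty, logarithms are natural, and $\sigma$ is uniform on $\Omega=\{\pm1\}^n$.

### 2.1 Hidden classes and their entropy

**Definition 1.** Let $(\mathcal X,d)$ be a pseudometric space, $F\subseteq\mathcal X^{\mathcal X}$ and $H\subseteq\mathbb R^{\mathcal X}$. The set $B(k,F)$ consists of the identity and all compositions of at most $k$ members of $F$. For $B\subseteq\mathcal X^{\mathcal X}$ put $H\circ B=\{h\circ f:h\in H,\ f\in B\}$, and put $\mathcal H_k=H\circ B(k,F)$.

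**Definition 2.** For a sample $S=(x_1,\dots,x_n)$, let
$$d_S(f,g)^2=\frac1n\sum_i d(f(x_i),g(x_i))^2,\qquad \|u\|_S^2=\frac1n\sum_i u(x_i)^2 .$$
The covering number $N(B,\varepsilon)$ is the least number of closed $d_S$-balls of radius $\varepsilon$, with centres in $B$, that cover $B$. The packing number $M(B,\varepsilon)$ is the supremum of the sizes of subsets of $B$ with pairwise distances at least $\varepsilon$. As in [1, Definitions 42 and 59], the entropy integral is
$$\mathsf V_S(B)=\int_0^{\operatorname{diam}_S B}\sqrt{\log N(B,\varepsilon)}\,d\varepsilon\in[0,\infty].$$

### 2.2 Risk and Rademacher complexity

**Definition 3.** A loss is a measurable function $\ell:\mathbb R\times\mathcal Y\to[0,b]$ that is $\beta_\ell$-Lipschitz in its first argument, where $b>0$ and $\beta_\ell\ge0$. For independent observations $z_i=(x_i,y_i)$ with law $P$, write
$$L[f]=\int\ell(f(x),y)\,dP,\qquad \hat L[f]=\frac1n\sum_i\ell(f(x_i),y_i).$$
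An $\eta$-empirical minimizer over $\mathcal H$ is an $\hat f\in\mathcal H$ with $\hat L[\hat f]\le\inf_{\mathcal H}\hat L+\eta$. For a class $\mathcal C$ of measurable benchmarks, $\varepsilon_{\rm model}=\inf_{\mathcal H}L-\inf_{\mathcal C}L$.

**Definition 4.** For $T\subseteq\mathbb R^n$ and $G\subseteq\mathbb R^{\mathcal X}$, let
$$r(T)=\mathbb E\sup_{t\in T}\langle\sigma,t\rangle,\qquad \hat{\mathfrak R}_S(G)=\frac1n\,r\big(\{(g(x_i))_{i\le n}:g\in G\}\big).$$

### 2.3 Assumptions of the main theorem

Each part of the theorem uses one of the following conditions.

**Definition 5. Regular class.** A class $\mathcal H\subseteq\mathbb R^{\mathcal X}$ is regular if its members are measurable, $\sup_{f\in\mathcal H}|f(x)|<\infty$ for each $x$, and it has a countable subset that is dense in the uniform distance.

**Definition 6. Increment condition.** Put $Z_f=\sup_{h\in H}\frac1n\sum_i\sigma_ih(f(x_i))$. The condition holds on $B$ with constant $L_H>0$ if every $Z_f$, $f\in B$, is finite and
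$$\mathbb P(|Z_f-Z_g|>t)\le2\exp\Big(-\frac{nt^2}{2L_H^2d_S(f,g)^2}\Big)\qquad(f,g\in B,\ t>0).$$
When $d_S(f,g)=0$, this means $Z_f=Z_g$. The constant $L_H$ is the product $A_HL$ of [1].

**Definition 7. Realization condition.** The condition holds on $B$ with constants $\kappa,R_{\rm out}>0$ if one can choose $h_g\in H$ for each $g\in B$ so that
$$\|h_g\circ g-h_{g'}\circ g'\|_S\ge\kappa\,d_S(g,g'),\qquad \max_i|h_g(g(x_i))|\le R_{\rm out}\qquad(g,g'\in B).$$

## 3 The generalization bounds

### 3.1 Rounding martingale differences to signs

**Theorem 8. Rounding.** *Let $\Delta=(\Delta_1,\dots,\Delta_n)$ be a martingale difference sequence with $|\Delta_i|\le c$, where $c>0$. For every convex $\varphi:\mathbb R^n\to\mathbb R$,*
$$\mathbb E\varphi(\Delta)\le\mathbb E\varphi(c\sigma).$$
*In particular, $\mathbb E\max_{t\in T}\langle\Delta,t\rangle\le c\,r(T)$ for finite $T\subset\mathbb R^n$.*

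*Proof.* For $\omega\in\Omega$ let $w_\omega=\prod_i(1+\omega_i\Delta_i/c)/2$. These weights are nonnegative, sum to one, and satisfy $\sum_\omega w_\omega\,c\omega=\Delta$. Hence $\varphi(\Delta)\le\sum_\omega w_\omega\varphi(c\omega)$. Conditioning successively, starting from the last factor, gives $\mathbb Ew_\omega=2^{-n}$. Take expectations. ∎

### 3.2 Bias–variance decomposition (Theorems 94–96, 98, 99)

**Theorem 9. Uniform deviation.** *Let $\mathcal H$ be regular, let $\ell$ be a loss as in Definition 3, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal H}|L[f]-\hat L[f]|\le\gamma:=2\beta_\ell\hat{\mathfrak R}_S(\mathcal H)+3b\sqrt{\frac{2\log(2/\delta)}n}.$$

*Proof.* Fix one of the two signs in $g_f(x,y)=\pm\ell(f(x),y)$, and write $Pg_f=\int g_f\,dP$. For $z=(z_1,\dots,z_n)$ put
$$\rho(z)=\mathbb E_\sigma\sup_f\sum_i\sigma_ig_f(z_i),\qquad U(z)=\sup_f\sum_i\big(Pg_f-g_f(z_i)\big)-2\rho(z).$$
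The suprema may be restricted to a countable dense subset of $\mathcal H$, so they are measurable.

Let $z'$ be an independent copy of $z$. Jensen's inequality and the symmetry under exchanging $z_i$ with $z_i'$ give
$$\mathbb E\sup_f\sum_i\big(Pg_f-g_f(z_i)\big)\le\mathbb E\sup_f\sum_i\sigma_i\big(g_f(z_i')-g_f(z_i)\big)\le2\,\mathbb E\rho .$$
Thus $\mathbb EU\le0$.

Changing one observation changes $U$ by at most $b+2b$. By independence, the differences $\Delta_i=\mathbb E[U\mid z_{\le i}]-\mathbb E[U\mid z_{<i}]$ satisfy $|\Delta_i|\le3b$. For $\lambda>0$, Theorem 8 gives
$$\mathbb Ee^{\lambda U}\le\mathbb Ee^{\lambda\sum_i\Delta_i}\le\cosh(3b\lambda)^n\le e^{9nb^2\lambda^2/2}.$$
Take $t=3b\sqrt{2n\log(2/\delta)}$ and $\lambda=t/(9nb^2)$. Markov's inequality yields $\mathbb P(U>t)\le\delta/2$.

It remains to bound $\rho$. For bounded $A,w:\mathcal H\to\mathbb R$,
$$\mathbb E_{\sigma_i}\sup_f\big(A(f)+\sigma_iw(f)\big)=\tfrac12\sup_{f,f'}\big(A(f)+A(f')+|w(f)-w(f')|\big).$$
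The right side cannot decrease when $w(f)=g_f(z_i)$ is replaced by $\beta_\ell f(x_i)$. Make this replacement for $i=1,\dots,n$, each time conditioning on the other signs. The result is $\rho\le n\beta_\ell\hat{\mathfrak R}_S(\mathcal H)$. Divide by $n$ and take a union bound over the two signs in $g_f$. ∎

**Theorem 10. Main theorem, part 1.** *Under the hypotheses of Theorem 9, let $\iota$ send each $f\in\mathcal H$ to a measurable function with $\|\iota f-f\|_\infty\le\varepsilon_{\rm imp}$, and let $\eta\ge0$. With probability at least $1-\delta$, every $\eta$-empirical minimizer $\hat f$ satisfies*
$$L[\iota\hat f]-\inf_{\mathcal C}L\le\beta_\ell\varepsilon_{\rm imp}+\varepsilon_{\rm model}+\eta+4\beta_\ell\hat{\mathfrak R}_S(\mathcal H)+6b\sqrt{\frac{2\log(2/\delta)}n},$$
*and every $f\in\mathcal H$ satisfies $L[\iota f]-\hat L[\iota f]\le2\beta_\ell\varepsilon_{\rm imp}+\gamma$. This applies to $\mathcal H=\mathcal H_k$ whenever that class is regular.*

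*Proof.* On the event of Theorem 9, for all $f\in\mathcal H$,
$$L[\hat f]\le\hat L[\hat f]+\gamma\le\hat L[f]+\eta+\gamma\le L[f]+\eta+2\gamma .$$
Take the infimum over $f$. Passing from $f$ to $\iota f$ changes each of $L$ and $\hat L$ by at most $\beta_\ell\varepsilon_{\rm imp}$, and both claims follow. ∎

*Comparison with the blueprint.* The bounds in [1] have $\log(4/\delta)$ in place of $\log(2/\delta)$. Its Theorems 95 and 96 assume instead that $\iota$ changes $L$ and $\hat L$ by at most $\beta_L\varepsilon_{\rm imp}$ and $\beta_{\hat L}\varepsilon_{\rm imp}$. They follow by using those two bounds in the last sentence of the proof.

### 3.3 Hidden–output decomposition (Theorems 102–104)

**Theorem 11. Main theorem, part 2.** *Suppose the increment condition holds on $B$. For every $f_0\in B$,*
$$\hat{\mathfrak R}_S(H\circ B)\le\hat{\mathfrak R}_S(H\circ\{f_0\})+\frac{12L_H}{\sqrt n}\,\mathsf V_S(B).$$
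*For $B=B(k,F)$ and $f_0=\mathrm{id}$, the left side is $\hat{\mathfrak R}_S(\mathcal H_k)$ and the first term on the right is $\hat{\mathfrak R}_S(H)$.*

*Proof.* Put $\tau=L_H/\sqrt n$ and $D=\operatorname{diam}_SB$. We must bound $\mathbb E\sup_BZ_f-\mathbb EZ_{f_0}$. This is zero if $D=0$, and there is nothing to prove if $\mathsf V_S(B)=\infty$. We may therefore assume that $B$ is totally bounded and $0<D<\infty$.

Let $\varepsilon_j=3^{-j}D$ and $B_0=\{f_0\}$. For $j\ge1$, let $B_j\subseteq B$ be an $\varepsilon_j$-cover of size $N_j=N(B,\varepsilon_j)$. Since $2\varepsilon_j<D$, we have $N_j\ge2$. Assign to each $f\in B_j$ a point $\pi_jf\in B_{j-1}$ within distance $3\varepsilon_j$, and set $Y_j=\max_{f\in B_j}|Z_f-Z_{\pi_jf}|$. Then
$$\max_{B_j}Z_f\le\max_{B_{j-1}}Z_f+Y_j. \tag{1}$$

A union bound gives $\mathbb P(Y_j^2>18\tau^2\varepsilon_j^2v)\le\min\{1,2N_je^{-v}\}$ for $v>0$. Integrating in $v$ and using $2e<2^{5/2}\le N_j^{5/2}$, we get
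$$\mathbb EY_j^2\le18\tau^2\varepsilon_j^2\log(2eN_j)\le63\,\tau^2\varepsilon_j^2\log N_j .$$
Since $\varepsilon_j-\varepsilon_{j+1}=\frac23\varepsilon_j$,
$$\mathbb EY_j\le8\tau\varepsilon_j\sqrt{\log N_j}\le12\tau\int_{\varepsilon_{j+1}}^{\varepsilon_j}\sqrt{\log N(B,\varepsilon)}\,d\varepsilon .$$
Summing (1) shows that $\mathbb E\max_{B_j}Z_f\le\mathbb EZ_{f_0}+12\tau\mathsf V_S(B)$ for every $j$.

Finally, the event $|Z_f-Z_g|>\tau\sqrt{2(n+1)}\,d_S(f,g)$ has probability at most $2e^{-n-1}<2^{-n}$, so it is empty. Hence $\sup_BZ_f\le\max_{B_j}Z_f+\tau\sqrt{2(n+1)}\,\varepsilon_j$. Take expectations and let $j\to\infty$. ∎

### 3.4 The Sudakov-type converse (Theorems 118–120)

**Theorem 12. Counting separated vectors.** *Let $T\subset[-1,1]^n$ consist of $M$ points at pairwise Euclidean distance at least $a>0$. Then*
$$M\Big(1-\frac{10\,r(T)}{a^2}\Big)\le e^{2r(T)}.$$

*Proof.* For $u\in\mathbb R^n$, let
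$$p_u(\omega)=\prod_{i=1}^n\frac{e^{u_i\omega_i}}{2\cosh u_i}\qquad(\omega\in\Omega)$$
be the law of independent signs with means $\tanh u_i$. Taylor's formula for $\log\cosh$ gives, for all $u,v\in\mathbb R^n$,
$$\log\frac{p_v(\omega)}{p_u(\omega)}=\langle\omega-\tanh u,\ v-u\rangle-\sum_i\frac{(v_i-u_i)^2}{2\cosh^2\theta_i}, \tag{2}$$
where $\theta_i$ lies between $u_i$ and $v_i$, and $\tanh$ acts coordinatewise. We show that $W=\sum_\omega\max_{t\in T}p_t(\omega)$ lies between the two sides of the claim.

*Upper estimate.* Draw $\xi$ from the strictly positive probability law $q(\omega)=\max_{t\in T}p_t(\omega)/W$. Define real numbers $u_i=u_i(\xi_1,\dots,\xi_{i-1})$ by
$$\tanh u_i=\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}].$$
The law of a sign is determined by its mean, so multiplying conditional probabilities gives $q(\xi)=p_u(\xi)$. The coordinates of $\Delta=\xi-\tanh u$ are martingale differences bounded by $2$. Dropping the last sum in (2), we have for every value of $\xi$
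$$\log W=\max_{t\in T}\log\frac{p_t(\xi)}{p_u(\xi)}\le\max_{t\in T}\langle\Delta,t\rangle-\langle\Delta,u\rangle .$$
Each $\Delta_iu_i$ has mean zero, because $u_i$ depends only on earlier coordinates. Taking expectations and applying Theorem 8 gives $\log W\le2r(T)$.

*Lower estimate.* Now fix $t\in T$, draw $\xi$ from $p_t$, and put
$$Y=\max_{s\in T}\langle\xi-\tanh t,\ s-t\rangle .$$
The choice $s=t$ shows that $Y\ge0$. The coordinates of $\xi-\tanh t$ are independent, centred and bounded by $2$, so Theorem 8 gives $\mathbb EY\le2r(T)$. Since $T\subset[-1,1]^n$ and $2\cosh^21<5$, formula (2) gives
$$\log\frac{p_s(\xi)}{p_t(\xi)}\le Y-\frac{a^2}5\qquad(s\in T,\ s\ne t).$$
Let $A_t$ be the set of $\omega$ at which $p_t(\omega)>p_s(\omega)$ for all other $s\in T$. Then $Y<a^2/5$ implies $\xi\in A_t$. By Markov's inequality, $p_t(A_t)\ge1-10r(T)/a^2$. The sets $A_t$ are disjoint, so
$$W\ge\sum_{t\in T}p_t(A_t)\ge M\Big(1-\frac{10\,r(T)}{a^2}\Big).\qquad∎$$

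**Theorem 13. Talagrand's minoration, with explicit constants.** *Let $a,R>0$, and let $T\subset[-R,R]^n$ consist of $M$ points at pairwise Euclidean distance at least $a$. Then*
$$r(T)\ge\min\Big\{\frac{a\sqrt{\log M}}{20},\ \frac{a^2}{40R}\Big\}.$$

*Proof.* For $M=1$ both sides vanish. For $M\ge2$ put $\lambda=\min\{2\sqrt{\log M}/a,\ 1/R\}$, so that the claim reads $r(T)\ge\lambda a^2/40$. If it fails, the set $\lambda T\subset[-1,1]^n$ has separation at least $\lambda a$ and $r(\lambda T)<(\lambda a)^2/40$. Theorem 12 then gives
$$\tfrac34M\le e^{(\lambda a)^2/20}\le M^{1/5}.$$
This is impossible, since $M^{4/5}\ge2^{4/5}>4/3$. ∎

**Theorem 14. Main theorem, part 3.** *Suppose the realization condition holds on $B$. For every $\varepsilon>0$, the packing number $M(B,2\varepsilon)$ is finite and*
$$\hat{\mathfrak R}_S(H\circ B)\ge\frac1{10}\min\Big\{\kappa\varepsilon\sqrt{\frac{\log M(B,2\varepsilon)}n},\ \frac{\kappa^2\varepsilon^2}{R_{\rm out}}\Big\}.$$
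*For $B=B(k,F)$, the left side is $\hat{\mathfrak R}_S(\mathcal H_k)$.*

*Proof.* The map $g\mapsto(h_g(g(x_i)))_{i\le n}$ sends any $2\varepsilon$-separated subset of $B$ injectively onto a set $T\subset[-R_{\rm out},R_{\rm out}]^n$ with pairwise distances at least $a=2\kappa\varepsilon\sqrt n$. The cube is totally bounded, so the sizes of such sets are bounded. Choose a separated subset of $B$ of the largest size. Since $n\hat{\mathfrak R}_S(H\circ B)\ge r(T)$, Theorem 13 gives the claim. ∎

*Comparison with the blueprint.* The constant is left unspecified in [1], and the left side is assumed finite there; here it may be $+\infty$. Defining packings by strict separation can only decrease $M(B,2\varepsilon)$, so the theorem holds under either convention.
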